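# Exact Worst-Case Contraction Region for Multi-Robot Trajectory Tracking over Sampled Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampled inverse-kinematics controller of Rossi et al. for square, disturbance-free kinematic multi-robot systems. The known conditions on the gain $k$ and the sampling period $T$ for monotonic contraction of the tracking error leave a gap between sufficiency and necessity. We close this gap in the worst case over all systems with given bounds on the reference speed and on the relative variation of the Jacobian in a tube around the reference. In every dimension and for every tube radius, we find the exact contraction region, the exact contraction factor and the optimal gain in closed form. The proof shows that feedback and feedforward can be applied one after the other without error. For an individual system, this fact also improves the earlier bound and removes two of its four constants. Finally, if the Jacobian and its inverse are bounded along the reference, we prove that tracking is locally exponentially stable if and only if $0<kT<2$. Local tracking therefore has no minimum gain and no maximum sampling period.

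## 1 Introduction

Robots that carry a common load or keep a formation often receive the pose of the shared object through a wireless link. When the link is slow, the feedback gain and the sampling period must be designed together. It is then useful to know exactly which pairs keep the error decreasing, because such pairs also keep the robots away from kinematic singularities.

Rossi et al. treated point stabilization in [2] and extended it to over-redundant systems in [3]. In [1], they introduced the *Sampled communication-aware Inverse-Kinematic controller for Multi-robot systems* (SIKM) for trajectory tracking. Their main result [1, Props. 9 and 11–13] bounds the error $\tau$ seconds after a sample, relative to the sampled error, by

$$z(k,\tau)=|1-k\tau|+\alpha\tau+\tau^2(k^2\mu+k\gamma_1+\gamma_2),\tag{1}$$

and derives a guaranteed contraction region from $z<1$. The four constants are fitted to simulations. They also give necessary conditions $k\ge k_{\min}$ and $kT\le2$ [1, Prop. 5], and the pairs between the two regions remain undecided. We know of no sharper analysis of this controller.

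For discrete-time inverse-kinematics solvers, gain bounds and regions of attraction are given in [4]. The conditions of [5] cover time-varying tasks and include a bound on the sampling time. Exact worst cases are known for Newton steps on self-concordant functions [6] and on several univariate classes [7]. These iterations move along straight lines in the unknown. Under SIKM, the configuration follows a curved path while the reference moves, so those results do not apply.

Our measure of nonlinearity comes from the theory of Newton's method. It is an affine covariant condition in the style of [8], and in one dimension it corresponds to quasi-self-concordance [9,10].

### 1.1 Preview of Key Results

Let $v$ bound the reference speed. Let $\omega$ bound the relative variation of the Jacobian in the tube of radius $d$ around the reference (Assumption 1). Set $\delta=\omega d$ and $\nu=\omega v$. For the square kinematic model of [1], with the controller unchanged, we prove the following.

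- Every system with these bounds is monotonically contractive on the whole tube **if and only if**
$$k\ \ge\ \nu\,\frac{e^{\delta}-1}{\delta}\qquad\text{and}\qquad kT\ <\ \frac{1-e^{-\delta}}{\delta}\left(1+e^{-\delta-\nu T}\right).\tag{2}$$
We also find the best contraction factor valid for the class (Theorems 5 and 6). No bound on the reference acceleration is needed.
- The worst-case optimal gain is $\tanh(\delta)/(\delta T)$ whenever this value meets the first condition in (2). The supremum of the admissible periods is explicit (Proposition 7).
- For an individual system, the bound (1) can be replaced by $e^{\alpha\tau}(|1-k\tau|+\mu k^2\tau^2)$. Here $\alpha$ is the feedforward constant of [1] and $\mu$ is its constant for a reference at rest. The new bound is smaller throughout the region certified in [1] (Proposition 9).
- If the Jacobian and its inverse are bounded along the reference, tracking is locally exponentially stable if and only if $0<kT<2$. We give an explicit radius of attraction that does not depend on $v$ and depends on $k,T$ only through $kT$. Convergence persists, with a smaller radius, under bounded runs of packet losses if a robot that misses a packet applies only its feedforward (Theorem 10).

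### 1.2 Paper Outline

Section 2 gives the model and an extremal example. Section 3 recalls the controller and splits its flow. Section 4 proves necessary conditions, and Section 5 proves the matching sufficient conditions. Section 6 compares the bounds on an example, and Section 7 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2 System Model and Problem Formulation

### 2.1 Kinematics of Multi-Robot Systems

As in [1], robot $i\in\{1,\dots,N\}$ has position $\mathbf p_i=\mathbf h^{(i)}(\mathbf q_i,\mathbf q_V)\in\mathbb R^{n_i}$. Here $\mathbf q_V$ is the pose of a common pivot, and $\mathbf q_i\in\mathbb R^{m_i}$, with $m_i\le n_i$, locates the robot relative to it. Stacking these relations gives $\mathbf p=\mathbf h(\mathbf q)$. The system is square, so $\mathbf p,\mathbf q\in\mathbb R^n$, and the inputs are the robot velocities:

$$\dot{\mathbf p}=\mathbf A_{\mathbf q}\dot{\mathbf q}=\mathbf u,\qquad \mathbf A_{\mathbf q}=D\mathbf h(\mathbf q).$$

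The reference is $\mathbf r(t)$ and the tracking error is $\mathbf e=\mathbf q-\mathbf r$. Norms are Euclidean, and $\mathcal B_d$ is the open ball of radius $d$ about the origin.

**Assumption 1.** There are $d>0$, $\omega>0$ and $v\ge0$ with the following properties.

i) The reference is $C^1$ on $[0,\infty)$ and $\|\dot{\mathbf r}(t)\|\le v$.

ii) On the tube $\bigcup_t(\mathbf r(t)+\mathcal B_d)$, the map $\mathbf h$ is $C^2$, the Jacobian is invertible, and

$$\|\mathbf A_{\mathbf q}^{-1}D^2\mathbf h(\mathbf q)[\mathbf a,\mathbf b]\|\le\omega\|\mathbf a\|\|\mathbf b\|\qquad\text{for all }\mathbf a,\mathbf b\in\mathbb R^n.\tag{3}$$

For fixed dimensions, $\mathcal C(\omega,v,d)$ denotes the class of pairs $(\mathbf h,\mathbf r)$ that satisfy Assumption 1. The next assumption is used only for local exponential stability.

**Assumption 2.** There are $\sigma>0$ and $\kappa\ge1$ such that the singular values of $\mathbf A_{\mathbf r(t)}$ lie in $[\sigma,\kappa\sigma]$ for all $t$.

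By compactness, both assumptions follow from [1, Assumption 1] after an arbitrarily small reduction of $d$. No closed-loop simulation is needed to find $\omega$. By the Cauchy–Schwarz inequality, any upper bound on the tube for $(\sum_l\|\mathbf A_{\mathbf q}^{-1}\partial_l\mathbf A_{\mathbf q}\|^2)^{1/2}$ will do.

### 2.2 An Extremal Square System

The *exponential system* is defined as follows. Its map $\mathbf h$ leaves the first $n-1$ scalar coordinates unchanged and sends the last one, $\zeta$, to $-e^{-\omega\zeta}/\omega$. This map satisfies (3) everywhere. After a permutation of the outputs it has the multi-robot structure above: give robot $i$ its own $m_i$ coordinates and $n_i-m_i$ coordinates of the pivot.

The reference moves along the last axis. Its last coordinate equals $vt$ on $[0,T]$, after which it slows smoothly to rest. This system belongs to $\mathcal C(\omega,v,d)$. It also satisfies [1, Assumption 1], with an acceleration bound as small as we wish.

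## 3 Control Architecture

Fix $k,T>0$ and let $t_j=jT$. A subscript $j$ denotes evaluation at $t_j$. The SIKM law [1, Eq. (12)] is

$$\mathbf u(t)=-k\mathbf A_{\mathbf q_j}\mathbf e_j+\mathbf A_{\mathbf r(t)}\dot{\mathbf r}(t),\qquad t\in[t_j,t_{j+1}).\tag{4}$$

Each robot computes its part from its own coordinates, the stored reference, and the broadcast value of $\mathbf q_V(t_j)$. We consider solutions only while $\mathbf e(t)\in\mathcal B_d$. They are unique, because on each period the vector field is locally Lipschitz in the state.

**Definition 1.** Following [1, Def. 3], the closed loop is *$\rho$-monotonically contractive*, with $\rho\in[0,1)$, if for every $j$ and every $\mathbf e_j\in\mathcal B_d$ the solution exists on $[t_j,t_{j+1}]$ and

$$\|\mathbf e(t_j+\tau)\|\le\|\mathbf e_j\|\quad(0\le\tau\le T),\qquad\|\mathbf e_{j+1}\|\le\rho\|\mathbf e_j\|.$$

It is *locally exponentially stable* if there are $K,c>0$ such that every solution with small enough $\mathbf e(0)$ exists for all $t\ge0$ and satisfies $\|\mathbf e(t)\|\le Ke^{-ct}\|\mathbf e(0)\|$.

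### 3.1 Splitting Feedback and Feedforward

Let $\mathbf Y(t,\mathbf x)=\mathbf h(\mathbf r(t)+\mathbf x)-\mathbf h(\mathbf r(t))$, so that $\mathbf y(t)=\mathbf Y(t,\mathbf e(t))$ is the error in the robot positions. The feedforward in (4) is the derivative of $\mathbf h(\mathbf r(t))$. Hence

$$\mathbf y(t_j+\tau)=\mathbf y_j-k\tau\,\mathbf A_{\mathbf q_j}\mathbf e_j,\qquad0\le\tau\le T.\tag{5}$$

For fixed $j$, we define two auxiliary motions in $\mathcal B_d$. The *frozen motion* is the effect of the feedback when the reference is held at $\mathbf r_j$:

$$\boldsymbol\xi'(s)=-\mathbf A_{\mathbf r_j+\boldsymbol\xi(s)}^{-1}\mathbf A_{\mathbf q_j}\mathbf e_j,\qquad\boldsymbol\xi(0)=\mathbf e_j.\tag{6}$$

The *drift* $\Phi_\tau(\mathbf x)=\boldsymbol\eta(\tau)$ is the effect of the feedforward alone:

$$\boldsymbol\eta'=\big(\mathbf A_{\mathbf r+\boldsymbol\eta}^{-1}\mathbf A_{\mathbf r}-\mathbf I\big)\dot{\mathbf r},\qquad\boldsymbol\eta(0)=\mathbf x,\tag{7}$$

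where $\mathbf r$ and $\dot{\mathbf r}$ are evaluated at $t_j+\tau$.

**Lemma 2.** *Let Assumption 1 hold and let $0<\bar\tau\le T$. Suppose that $\Phi_{\tau'}(\boldsymbol\xi(k\tau))$ is defined whenever $0\le\tau'\le\tau\le\bar\tau$. Then the closed-loop solution exists on $[t_j,t_j+\bar\tau]$ and*

$$\mathbf e(t_j+\tau)=\Phi_\tau\big(\boldsymbol\xi(k\tau)\big).$$

**Proof.** Along (7),

$$\frac{d}{d\tau}\mathbf Y(t_j+\tau,\boldsymbol\eta)=\mathbf A_{\mathbf r+\boldsymbol\eta}(\dot{\mathbf r}+\boldsymbol\eta')-\mathbf A_{\mathbf r}\dot{\mathbf r}=\mathbf 0.$$

Along (6), we have $\frac{d}{ds}\mathbf Y(t_j,\boldsymbol\xi)=-\mathbf A_{\mathbf q_j}\mathbf e_j$. Therefore $\mathbf E(\tau)=\Phi_\tau(\boldsymbol\xi(k\tau))$ satisfies

$$\mathbf Y(t_j+\tau,\mathbf E(\tau))=\mathbf Y(t_j,\boldsymbol\xi(k\tau))=\mathbf y_j-k\tau\mathbf A_{\mathbf q_j}\mathbf e_j.$$

The field in (7) and its state derivative are continuous, so $\Phi$ is jointly $C^1$ and $\mathbf E$ is $C^1$. Differentiating the last identity gives

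$$\mathbf A_{\mathbf r+\mathbf E}(\dot{\mathbf r}+\mathbf E')=-k\mathbf A_{\mathbf q_j}\mathbf e_j+\mathbf A_{\mathbf r}\dot{\mathbf r}.$$

This is the closed-loop equation, and $\mathbf E(0)=\mathbf e_j$. The claim follows by uniqueness. ∎

## 4 Stability Limitations of SIKM

We begin with the negative results. Define

$$\psi(x)=1-e^{-x},\qquad f(x,s)=1-e^{-x}(1+sx),\qquad F(\lambda,s)=\max\{f(\lambda,s),f(-\lambda,s)\}.$$

For $\lambda>0$, let

$$z^\star(k,\tau;\lambda)=-\frac1\lambda\ln\Big(1-e^{\nu\tau}F(\lambda,k\tau)\Big),\tag{8}$$

with $z^\star=+\infty$ if the argument of the logarithm is not positive. Since $\psi$ is increasing, for every real $c$ we have

$$z^\star(k,\tau;\lambda)\le c\iff e^{\nu\tau}F(\lambda,k\tau)\le\psi(c\lambda).\tag{9}$$

Let $\mathcal U^\star$ be the set of positive pairs $(k,T)$ that satisfy (2).

**Proposition 3.** *If the exponential system is $\rho$-monotonically contractive, then $(k,T)\in\mathcal U^\star$ and $\rho\ge z^\star(k,T;\delta)$.*

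Two initial errors are responsible. From one the feedback falls short of the reference, and from the other it overshoots. Both leave the system on the side where the drift is strongest.

**Proof.** Let $\mathbf e(0)$ lie on the last axis, with last component $x_0/\omega$. By (5), the error stays on this axis. Write its last component as $x(\tau)/\omega$. Then (5) reads $e^{-\nu\tau}\psi(x(\tau))=\psi(x_0)-k\tau x_0e^{-x_0}$, that is,

$$\psi(x(\tau))=e^{\nu\tau}f(x_0,k\tau).\tag{10}$$

Take $x_0=\pm\lambda$ with $0<\lambda<\delta$. Contractiveness gives $x(\tau)\le\lambda$ and $x(T)\le\rho\lambda$ for both signs. Hence

$$e^{\nu\tau}F(\lambda,k\tau)\le\psi(\lambda)\quad(0\le\tau\le T),\qquad e^{\nu T}F(\lambda,kT)\le\psi(\rho\lambda).$$

Let $\lambda\uparrow\delta$ and use (9). We obtain $z^\star(k,\tau;\delta)\le1$ on $[0,T]$ and $z^\star(k,T;\delta)\le\rho<1$. Lemma A.2(c) then gives (2). ∎

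The second limitation concerns every system and does not involve monotonicity.

**Proposition 4.** *Under Assumptions 1 and 2, the closed loop is not locally exponentially stable if $kT\ge2$.*

**Proof.** Suppose it is, and take $d_1$ and $C$ from Lemma A.3. For a small enough $\mathbf e(0)\ne\mathbf 0$, we have $\|\mathbf e(t)\|<d_1$ for all $t$ and $\sum_jkTC\|\mathbf y_j\|\le1/2$. By (5) and Lemma A.3,

$$\|\mathbf y_{j+1}\|\ge(kT-1)\|\mathbf y_j\|-kTC\|\mathbf y_j\|^2\ge\big(1-kTC\|\mathbf y_j\|\big)\|\mathbf y_j\|.$$

Since $\prod(1-c_j)\ge1-\sum c_j$ for $c_j\in[0,1]$, we get $\|\mathbf y_j\|\ge\|\mathbf y_0\|/2>0$ for all $j$. This contradicts convergence. ∎

## 5 Stability and Convergence Rate for SIKM

We now show that no system in the class, in any dimension, behaves worse than the exponential one.

**Theorem 5 (Sharp error bound).** *Let Assumption 1 hold, let $\lambda=\omega\|\mathbf e_j\|\in(0,\delta)$, and let $0<\bar\tau\le T$. Suppose that $\lambda z^\star(k,\tau;\lambda)<\delta$ for all $\tau\in[0,\bar\tau]$. Then the solution exists on $[t_j,t_j+\bar\tau]$ and*

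$$\|\mathbf e(t_j+\tau)\|\le z^\star(k,\tau;\lambda)\,\|\mathbf e_j\|,\qquad0\le\tau\le\bar\tau.\tag{11}$$

*For each such $\tau$, the exponential system attains equality with $j=0$ and some initial error of norm $\lambda/\omega$.*

The difficulty is that the frozen motion can both turn and change speed. We invert its velocity in the unit sphere, which reduces both effects to one Lipschitz constraint.

**Proof.** The function $\lambda z^\star(k,\cdot\,;\lambda)$ is finite and continuous on $[0,\bar\tau]$, so its maximum $\delta'$ is less than $\delta$. Finiteness also gives $f(-\lambda,k\bar\tau)<1$, that is, $\lambda k\bar\tau<1$.

*1) The frozen motion.* Consider $s\le k\bar\tau$ in the interval of existence of (6). Set $\mathbf a=\mathbf e_j/\|\mathbf e_j\|$ and $\mathbf w=-\boldsymbol\xi'/\|\mathbf e_j\|$. Then $\mathbf A_{\mathbf r_j+\boldsymbol\xi}\mathbf w=\mathbf A_{\mathbf q_j}\mathbf a$, so $\mathbf w$ never vanishes and $\mathbf w(0)=\mathbf a$. Differentiating this identity and using (3) gives

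$$\|\mathbf w'\|\le\omega\|\boldsymbol\xi'\|\|\mathbf w\|=\lambda\|\mathbf w\|^2.$$

The inverted velocity $\tilde{\mathbf w}=\mathbf w/\|\mathbf w\|^2$ satisfies

$$\tilde{\mathbf w}'=\frac1{\|\mathbf w\|^2}\left(\mathbf I-2\frac{\mathbf w\mathbf w^\top}{\|\mathbf w\|^2}\right)\mathbf w'.$$

The matrix in parentheses is orthogonal. Thus $\|\tilde{\mathbf w}'\|\le\lambda$ and $\|\tilde{\mathbf w}(s)-\mathbf a\|\le\lambda s<1$. Squaring and multiplying by $\|\mathbf w\|^2$ gives

$$(1-\lambda^2s^2)\|\mathbf w\|^2-2\mathbf a^\top\mathbf w+1\le0.$$

After completing the square, this becomes

$$\left\|\mathbf w(s)-\frac{\mathbf a}{1-\lambda^2s^2}\right\|\le\frac{\lambda s}{1-\lambda^2s^2}.$$

Since $\omega\boldsymbol\xi(s)=\lambda\mathbf a-\lambda\int_0^s\mathbf w$, integration yields

$$\big\|\omega\boldsymbol\xi(s)-\big(\lambda-\operatorname{artanh}(\lambda s)\big)\mathbf a\big\|\le-\tfrac12\ln(1-\lambda^2s^2).$$

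By the triangle inequality, $\omega\|\boldsymbol\xi(s)\|\le X(\lambda,s)$, where

$$\begin{aligned}X(\lambda,s)&=|\lambda-\operatorname{artanh}(\lambda s)|-\tfrac12\ln(1-\lambda^2s^2)\\&=\max\{\lambda-\ln(1+\lambda s),\ -\lambda-\ln(1-\lambda s)\}.\end{aligned}\tag{12}$$

The second expression shows that $\psi(X)=F$. Since $F>0$ by Lemma A.2(a), we have $X(\lambda,k\tau)\le\lambda z^\star(k,\tau;\lambda)\le\delta'$. The frozen motion therefore stays in a compact subset of $\mathcal B_d$ and exists on $[0,k\bar\tau]$.

*2) The drift.* The origin is an equilibrium of (7), so every other solution stays nonzero. For such a solution, Lemma A.1 shows that $x=\omega\|\boldsymbol\eta\|$ satisfies $x'\le\nu(e^x-1)$. Hence $(\psi(x))'=e^{-x}x'\le\nu\psi(x)$. For $0\le\tau'\le\tau\le\bar\tau$, as long as the drift exists,

$$\psi\big(\omega\|\Phi_{\tau'}(\boldsymbol\xi(k\tau))\|\big)\le e^{\nu\tau'}F(\lambda,k\tau)\le\psi\big(\lambda z^\star(k,\tau;\lambda)\big)\le\psi(\delta').$$

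So the drift also stays in a compact subset of $\mathcal B_d$ and exists up to $\tau'=\tau$. Lemma 2 now gives (11).

*3) Equality.* In (10), choose the sign of $x_0=\pm\lambda$ for which $f(x_0,k\tau)=F(\lambda,k\tau)$. Then $x(\tau)=\lambda z^\star(k,\tau;\lambda)$. ∎

### 5.1 Analysis of the Function $z^\star(k,\tau;\lambda)$

Together, Proposition 3 and Theorem 5 give our main result.

**Theorem 6 (Exact region and rate).** *Fix the dimensions, the constants $\omega,d,k,T>0$ and $v\ge0$, and a number $\rho\in[0,1)$. Every system in $\mathcal C(\omega,v,d)$ is $\rho$-monotonically contractive if and only if*

$$(k,T)\in\mathcal U^\star\qquad\text{and}\qquad\rho\ge\rho^\star(k,T):=z^\star(k,T;\delta).$$

*Moreover, $\rho^\star<1$ on $\mathcal U^\star$. For $(k,T)\in\mathcal U^\star$, every solution with $\|\mathbf e(0)\|<d$ exists for all $t\ge0$ and satisfies*

$$\|\mathbf e(t)\|\le(\rho^\star)^{\lfloor t/T\rfloor}\|\mathbf e(0)\|.$$

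**Proof.** Necessity is Proposition 3. Conversely, let $(k,T)\in\mathcal U^\star$. By Lemma A.2(b) and (c), we have $\rho^\star<1$ and

$$z^\star(k,\tau;\lambda)\le z^\star(k,\tau;\delta)\le1\qquad(0<\lambda<\delta,\ 0\le\tau\le T).$$

Theorem 5 thus applies with $\bar\tau=T$ to every nonzero $\mathbf e_j\in\mathcal B_d$, and gives both inequalities of Definition 1. If $\mathbf e_j=\mathbf 0$, the error remains zero. The last claim follows by induction on $j$. ∎

The equivalence remains true if the class is restricted to smooth systems whose references are bounded and obey a given positive acceleration bound, because the exponential system can be chosen in this subclass. A particular system may be contractive on a larger set than $\mathcal U^\star$.

We next optimize the design. Let

$$k^\star_{\min}=\nu\,\frac{e^\delta-1}{\delta},\qquad s_o=\frac{\tanh\delta}{\delta},$$

and let $W$ be the principal branch of the Lambert function.

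**Proposition 7 (Optimal parameters).**

*(a) There is a gain with $(k,T)\in\mathcal U^\star$ if and only if*

$$T<T^\star_{\max}=\frac1\nu\left[e^{-\delta}+W\!\left(e^{-2\delta-e^{-\delta}}\right)\right],$$

*where $T^\star_{\max}=\infty$ if $v=0$.*

*(b) For fixed $T<T^\star_{\max}$, the admissible gain that minimizes $\rho^\star$ is $k_o=\max\{k^\star_{\min},s_o/T\}$. If $k^\star_{\min}T\le s_o$, the minimum is*

$$\rho_o(T)=-\frac1\delta\ln\left(1-e^{\nu T}\Big(1-\frac1{\cosh\delta}\Big)\right).\tag{13}$$

*(c) For a fixed positive gain $k\ge k^\star_{\min}$, the admissible period that minimizes $\rho^\star$ is $s_o/k$.*

**Proof.** (a) If $v=0$, any small enough gain satisfies (2). If $v>0$, it suffices to test the second inequality of (2) at $k=k^\star_{\min}$. It becomes $\nu T<e^{-\delta}+e^{-2\delta-\nu T}$. With $w=\nu T-e^{-\delta}$, this reads $we^w<e^{-2\delta-e^{-\delta}}$, which is the stated condition.

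(b) The factor $\rho^\star$ is an increasing function of $e^{\nu T}F(\delta,kT)$. By Lemma A.2(a), its minimizer over positive $k\ge k^\star_{\min}$ is $k_o$, and its value at $kT=s_o$ is (13). By (a), the minimum is less than one. In the notation of the proof of Lemma A.2(c), this gives $\theta_-(T)<1$, so $k_o$ is admissible.

(c) On $[0,s_o/k]$, the function $e^{\nu\tau}F(\delta,k\tau)/\psi(\delta)$ equals $\theta_+(\tau)$, which decreases strictly from one. Hence $s_o/k$ is admissible. Beyond this point the function increases, by Lemma A.2(a). ∎

**Remark 8 (Constant reference).** For $v=0$ we recover the point-stabilization problem of [2]. The exact worst-case region is then $0<kT<(1-e^{-2\delta})/\delta$, and the optimal factor is $\ln(\cosh\delta)/\delta$.

### 5.2 Removing the Parameters $\gamma_1$ and $\gamma_2$

The splitting also improves (1) for an individual system, in terms of the constants of [1]. There, $\alpha$ is introduced through the inequality

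$$\big\|\big(\mathbf A_{\mathbf r(t)+\mathbf x}^{-1}\mathbf A_{\mathbf r(t)}-\mathbf I\big)\dot{\mathbf r}(t)\big\|\le\alpha\|\mathbf x\|\qquad(t\ge0,\ \mathbf x\in\mathcal B_d).\tag{14}$$

For a reference at rest, (1) reduces to $g(k\tau)$ with $g(s)=|1-s|+\mu s^2$ [1, Remark 10]. In our notation, every frozen motion satisfies, while it exists,

$$\|\boldsymbol\xi(s)\|\le g(s)\|\boldsymbol\xi(0)\|\qquad\text{whenever }g(s)\le1.\tag{15}$$

**Proposition 9.** *Let Assumption 1, (14) and (15) hold with $\alpha,\mu\ge0$, and set $\tilde z(k,\tau)=e^{\alpha\tau}g(k\tau)$.*

*(a) If $\tilde z(k,\cdot)\le1$ on $[0,T]$, then for every $\mathbf e_j\in\mathcal B_d$ the solution exists over the period and $\|\mathbf e(t_j+\tau)\|\le\tilde z(k,\tau)\|\mathbf e_j\|$.*

*(b) If $z(k,T)<1$ for some $\gamma_1,\gamma_2\ge0$, then*

$$\tilde z(k,\tau)\le z(k,\tau)-\tau^2(k\gamma_1+\gamma_2)\le1\qquad(0\le\tau\le T).$$

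**Proof.** (a) We have $g\le1$ on $[0,kT]$, so (15) keeps the frozen motion in a compact subset of $\mathcal B_d$. By (14) and Gronwall's inequality, for $\tau'\le\tau\le T$,

$$\|\Phi_{\tau'}(\boldsymbol\xi(k\tau))\|\le e^{\alpha\tau'}g(k\tau)\|\mathbf e_j\|\le\tilde z(k,\tau)\|\mathbf e_j\|\le\|\mathbf e_j\|.$$

These drifts therefore exist, and Lemma 2 applies.

(b) The function $z(k,\cdot)$ is convex and equals one at zero, so $z\le1$ on $[0,T]$. With $x=\alpha\tau$, this gives $g(k\tau)\le1-x$. Since $(1-x)e^x\le1$,

$$\tilde z-g=g\,(e^x-1)\le(1-x)(e^x-1)\le x.$$

Thus $\tilde z\le g+\alpha\tau=z-\tau^2(k\gamma_1+\gamma_2)$. ∎

In particular, every pair certified by (1) is certified by $\tilde z$. The contraction factor is strictly smaller when $\gamma_1$ or $\gamma_2$ is positive.

### 5.3 Tracking with Arbitrary Sampling Periods

We now drop monotonicity and allow packet losses. A robot that misses the broadcast at $t_j$ applies only its feedforward term until $t_{j+1}$. We assume that each robot receives at least one of any $L$ consecutive broadcasts. Different robots may miss different packets, and $L=1$ is the lossless law (4).

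**Theorem 10.** *Let Assumptions 1 and 2 hold. Let $s=kT\in(0,2)$ and $\beta=|1-s|$. If*

$$\|\mathbf e(0)\|<\min\left\{\frac d{3\kappa},\ \frac{1-\beta}{48Ls\kappa^2\omega}\right\},\tag{16}$$

*then, for every loss pattern as above, the solution exists for all $t\ge0$ and*

$$\|\mathbf e(t)\|\le3\kappa\left(\frac{1+\beta}2\right)^{\lfloor t/(LT)\rfloor}\|\mathbf e(0)\|.\tag{17}$$

*For $L=1$, the closed loop is locally exponentially stable if and only if $0<kT<2$. In this case, under (16), $\|\mathbf e_j\|^{1/j}\to\beta$ unless the error vanishes at some sample. If also $kT=1$, then $\|\mathbf e_{j+1}\|\le3\kappa\omega\|\mathbf e_j\|^2$.*

The reference speed does not appear in (5). We can therefore apply the usual local argument for damped Newton iterations (see, e.g., [8]) to the position error.

**Proof.** Let $\mathbf P_j$ be the coordinate projection onto the robots that receive broadcast $j$, and let $\mathbf R_j=\mathbf A_{\mathbf q_j}\mathbf e_j-\mathbf y_j$. Equation (5) becomes

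$$\mathbf y(t_j+\tau)=(\mathbf I-k\tau\mathbf P_j)\mathbf y_j-k\tau\mathbf P_j\mathbf R_j.\tag{18}$$

Each matrix $\mathbf I-k\tau\mathbf P_j$ is diagonal with norm at most one. The product of $L$ consecutive matrices $\mathbf I-s\mathbf P_j$ has norm at most $\beta$, because each diagonal entry contains the factor $1-s$.

Take $d_1$ and $C$ from Lemma A.3. By (16) and $1-\beta\le s$,

$$3\kappa\|\mathbf e(0)\|<d_1,\qquad C\|\mathbf y_0\|\le6\kappa^2\omega\|\mathbf e(0)\|\le\frac{1-\beta}{8Ls}.$$

Consider a block of $L$ periods that starts with $\|\mathbf e\|<d_1$ and $\|\mathbf y\|=M\le\|\mathbf y_0\|$. If $M=0$, the error is zero and remains so. Suppose $M>0$. As long as $\|\mathbf e\|<d_1$ and $\|\mathbf y\|<2M$, the remainders in (18) contribute in total at most

$$4LsCM^2\le\tfrac12(1-\beta)M.$$

During that time $\|\mathbf y\|\le3M/2$, and Lemma A.3 gives

$$\|\mathbf e\|\le\frac{9M}{4\sigma}\le3\kappa\|\mathbf e(0)\|\frac{M}{\|\mathbf y_0\|}<d_1.$$

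By continuity, neither threshold is reached, so the solution exists on the whole block. At its end,

$$\|\mathbf y\|\le\beta M+\tfrac12(1-\beta)M=\tfrac12(1+\beta)M.$$

Induction over blocks proves (17).

For $L=1$, the equivalence follows from (17) and Proposition 4. Equation (18) also gives $\big|\|\mathbf y_{j+1}\|-\beta\|\mathbf y_j\|\big|\le sC\|\mathbf y_j\|^2$. If no $\mathbf y_j$ vanishes, then $\|\mathbf y_{j+1}\|/\|\mathbf y_j\|\to\beta$, and Lemma A.3 gives $\|\mathbf e_j\|^{1/j}\to\beta$. Finally, if $s=1$, then $\mathbf y_{j+1}=-\mathbf R_j$, and

$$\|\mathbf e_{j+1}\|\le\frac3{2\sigma}\|\mathbf R_j\|\le3\kappa\omega\|\mathbf e_j\|^2.\qquad∎$$

**Remark 11 (Minimum gain and maximum period).** In [1, Sec. 1.1], $k_{\min}$ and $T_{\max}$ are presented as limits on tracking itself. Theorem 10 shows that they are not limits on local tracking. The formal statement [1, Prop. 5] concerns monotonic contractiveness and is consistent with this conclusion.

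## 6 Numerical Comparison

Consider the exponential system with $\omega=v=1$ and $d=1/2$. Inequality (14) forces $\alpha\ge2(e^{1/2}-1)\approx1.297$. The frozen motion from $x_0=-\lambda$ is $x(s)=-\lambda-\ln(1-\lambda s)$. Taking $s=1$ and $\lambda\uparrow1/2$ shows that (15) forces $\mu\ge2\ln2-1\approx0.386$.

Consequently $z(k,T)\ge0.386+1.297\,T$ for every gain, even with $\gamma_1=\gamma_2=0$. The table compares this lower bound with (13). All entries are evaluations of the formulas above.

| $T$ | Best factor certified by (1) | Exact optimal factor $\rho_o$ | Optimal gain $k_o$ |
|---|---|---|---|
| 0.1 | at least 0.51 | 0.267 | 9.24 |
| 0.4 | at least 0.90 | 0.370 | 2.31 |
| 0.7 | none | 0.517 | 1.32 |

The bound (1) certifies no period above $0.474$. The conditions $k\ge k^\star_{\min}$ and $kT\le2$ exclude only periods above about $1.54$. The exact threshold for monotonic contraction is $T^\star_{\max}\approx0.776$.

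## 7 Conclusions and Future Work

For square kinematic systems, we determined the exact worst-case contraction region, contraction factor and optimal tuning of SIKM on the class $\mathcal C(\omega,v,d)$. When the Jacobian and its inverse are bounded along the reference, we also showed that the region of local exponential stability is $0<kT<2$ for every system.

Both results rest on identity (5), which requires that the commanded velocities be realized exactly. It fails in general for over-redundant systems [3] and in the presence of disturbances or actuator dynamics. We leave the exact regions in those settings, and under latency, for future work.

## Appendix A. Useful Lemmas

The first estimate is of a type familiar from generalized self-concordance [9,10].

**Lemma A.1.** *Under Assumption 1, let $\mathbf r=\mathbf r(t)$ and $\mathbf x\in\mathcal B_d$. Then both $\|\mathbf A_{\mathbf r+\mathbf x}^{-1}\mathbf A_{\mathbf r}-\mathbf I\|$ and $\|\mathbf A_{\mathbf r}^{-1}\mathbf A_{\mathbf r+\mathbf x}-\mathbf I\|$ are at most $e^{\omega\|\mathbf x\|}-1$.*

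**Proof.** For $\theta\in[0,1]$, let $\mathbf M(\theta)=\mathbf A_{\mathbf r+\theta\mathbf x}^{-1}\mathbf A_{\mathbf r}$ and $\mathbf G(\theta)=\mathbf A_{\mathbf r+\theta\mathbf x}^{-1}D^2\mathbf h(\mathbf r+\theta\mathbf x)[\mathbf x,\cdot\,]$. Then $\mathbf M(0)=\mathbf I$, $\mathbf M'=-\mathbf G\mathbf M$ and $(\mathbf M^{-1})'=\mathbf M^{-1}\mathbf G$, with $\|\mathbf G\|\le\omega\|\mathbf x\|$. The distance $m(\theta)$ of either $\mathbf M$ or $\mathbf M^{-1}$ from $\mathbf I$ thus satisfies $m(\theta)\le\omega\|\mathbf x\|\int_0^\theta(1+m)$. Gronwall's inequality gives the claim. ∎

**Lemma A.2.**

*(a) For $\lambda>0$, the function $F(\lambda,\cdot)$ equals $f(\lambda,\cdot)$ and decreases strictly up to $s=\tanh(\lambda)/\lambda$. After that point it equals $f(-\lambda,\cdot)$ and increases strictly. Its minimum is $1-1/\cosh\lambda>0$.*

*(b) The function $z^\star(k,\tau;\lambda)$ is nondecreasing in $\lambda$.*

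*(c) Condition (2) holds if and only if $z^\star(k,\tau;\delta)\le1$ on $[0,T]$ and $z^\star(k,T;\delta)<1$.*

**Proof.** (a) The functions $f(\pm\lambda,s)$ are affine in $s$, with slopes $\mp\lambda e^{\mp\lambda}$. They meet at $\lambda s=\tanh\lambda$, where their value is $1-1/\cosh\lambda$.

(b) Let $\lambda_1<\lambda_2$ and $s=k\tau$. We may assume that $z^\star(k,\tau;\lambda_2)$ is finite, so $\lambda_2s<1$. The function $X$ of (12) satisfies $\psi(X)=F$, so it is positive by (a). The ratio

$$\frac{X(\lambda,s)}\lambda=\max\left\{1-\int_0^s\frac{ds'}{1+\lambda s'},\ \int_0^s\frac{ds'}{1-\lambda s'}-1\right\}$$

is nondecreasing in $\lambda\in(0,\lambda_2]$, and hence so is $X$.

Put $c=e^{\nu\tau}\ge1$ and $H(x)=-\ln(1-c\psi(x))$ for $0\le x\le X(\lambda_2,s)$. We have $H(0)=0$, and $H'(x)=c/(c-(c-1)e^x)$ is positive and nondecreasing. Therefore $H(x)/x$ is positive and nondecreasing. The claim follows from

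$$z^\star=\frac{H(X)}{X}\cdot\frac X\lambda.$$

(c) Set $a=\delta/(e^\delta-1)$ and $b=\delta/(1-e^{-\delta})$. Direct substitution gives $e^{\nu\tau}F(\delta,k\tau)/\psi(\delta)=\max\{\theta_+(\tau),\theta_-(\tau)\}$, where

$$\theta_+(\tau)=e^{\nu\tau}(1-ak\tau),\qquad\theta_-(\tau)=e^{\delta+\nu\tau}(bk\tau-1).$$

By (8), the stated property of $z^\star$ means that both functions are at most one on $[0,T]$ and less than one at $T$.

We have $\theta_+(0)=1$ and $\theta_+'(\tau)=e^{\nu\tau}(\nu-ak-\nu ak\tau)$. If $ak<\nu$, then $\theta_+$ exceeds one near zero. If $ak\ge\nu$, it decreases strictly. So the requirement on $\theta_+$ is the first inequality of (2).

The function $\theta_-$ is negative before $\tau=1/(bk)$ and increasing afterwards. So the requirement on $\theta_-$ is $\theta_-(T)<1$, which is the second inequality of (2). ∎

**Lemma A.3.** *Under Assumptions 1 and 2, let $d_1=\min\{d,1/(2\omega)\}$ and $C=9\kappa\omega/(2\sigma)$. If $\|\mathbf x\|<d_1$ and $\mathbf y=\mathbf Y(t,\mathbf x)$, then*

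$$\tfrac23\sigma\|\mathbf x\|\le\|\mathbf y\|\le\tfrac43\kappa\sigma\|\mathbf x\|,\qquad\|\mathbf A_{\mathbf r(t)+\mathbf x}\mathbf x-\mathbf y\|\le2\kappa\sigma\omega\|\mathbf x\|^2\le C\|\mathbf y\|^2.$$

**Proof.** Write $\mathbf r=\mathbf r(t)$, so that $\mathbf y=\int_0^1\mathbf A_{\mathbf r+\theta\mathbf x}\mathbf x\,d\theta$. Lemma A.1 and the inequality $e^x-1\le4x/3$ on $[0,1/2]$ give

$$\|\mathbf A_{\mathbf r}^{-1}\mathbf y-\mathbf x\|\le\tfrac23\omega\|\mathbf x\|^2\le\tfrac13\|\mathbf x\|,\qquad\|\mathbf A_{\mathbf r}^{-1}\mathbf A_{\mathbf r+\mathbf x}\mathbf x-\mathbf x\|\le\tfrac43\omega\|\mathbf x\|^2.$$

The first estimate and Assumption 2 give the bounds on $\|\mathbf y\|$. Adding the two estimates and using $\|\mathbf A_{\mathbf r}\|\le\kappa\sigma$ gives the bound $2\kappa\sigma\omega\|\mathbf x\|^2$. The last inequality follows from $\|\mathbf x\|\le3\|\mathbf y\|/(2\sigma)$. ∎
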